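# Exact Solutions of Linear Fractional-Multiplicative Problems: Curved Optimal Sets and Undecidability over the Integers

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we study the exact minimization of a sum or a product of $p$ ratios of positive affine functions over a polyhedron. We prove that the optimal set is a finite union of polyhedra for products with $p\le 3$ and for sums with $p\le 4$, and that with one more ratio it can be an arc of a parabola. When $p$ is part of the input, deciding whether a given objective value can be reached is complete for the existential theory of the reals, even over the unit cube. Finally, for both sums and products, we exhibit problems with ten nonnegative integer variables and a fixed (large) $p$ which always have an optimal solution and admit a Fully Polynomial Time Approximation Scheme (FPTAS), but for which no algorithm can decide whether the origin is optimal.

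KEYWORDS: Fractional Programming, Multiplicative Programming, Existential Theory of the Reals, Undecidability

## 1 Introduction

In this paper we deal with the Linear Fractional-Multiplicative Programming (LFMP) problems of Depetrini and Locatelli [9], namely

$$\min_{x\in P}\ \Phi(x)=\Lambda_{i=1}^p\frac{C_i(x)}{D_i(x)},\qquad P=\{x\in\mathbb R^n: Ax\ge b,\ x\ge0\}, \tag{1}$$

where $\Lambda\in\{\sum,\prod\}$, the data are integer, and the affine functions $C_i,D_i$ are strictly positive over $P$. The constant terms of these functions are counted among their coefficients. By the *integer problem* we mean (1) with $P$ replaced by $P\cap\mathbb Z^n$.

Two subclasses have received most of the attention:

- Linear Multiplicative Programming, where $\Lambda=\prod$ and $D_i\equiv1$. Here $\log\Phi$ is concave, so an optimum is found at a vertex of $P$ or, for the integer problem, of its integer hull.
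- Linear Sum-of-Ratios Programming, where $\Lambda=\sum$. Here optimal solutions may lie in the interior of $P$.

Both are NP-hard for $p=2$ [16]. For fixed $p$, an FPTAS for (1) is given in [9], provided that each ratio attains its minimum over $P$, which may be unbounded. A scheme for more general low-rank objectives over polytopes appears in [18].

The scheme in [9] exploits the fact that the feasible points at which all the ratios take prescribed values form a polyhedron. The optimal set is therefore a union of polyhedra, one for each optimal vector of ratios. We ask *whether finitely many polyhedra are always enough, or whether the optimal set can be curved*. In the latter case the objective function could impose nonlinear equations on its own, and exact optimization could be much harder than NP-hardness suggests. We measure this difficulty through the following problem.

**Definition 1** *The threshold problem asks, for an instance and a rational $\gamma$, whether some feasible $x$ satisfies $\Phi(x)\le\gamma$.*

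Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the real solvability of a system of polynomial equations and inequalities with integer coefficients. It contains NP. Our main results are the following.

- The optimal set is always a finite union of polyhedra if and only if $p\le3$ for the product, and $p\le4$ for the sum (Theorem 1 and Observation 2).
- With $p$ unrestricted, optimal sets can encode arbitrary systems of non-strict integer polynomial inequalities in nonnegative variables. The threshold problem is $\exists\mathbb R$-complete, even over the unit cube (Theorems 2 and 3). Thus the sum-of-ratios problem, which is sometimes described as NP-complete (see, e.g., [22]), is not in NP for variable $p$ unless $\mathrm{NP}=\exists\mathbb R$.
- For a sufficiently large fixed $p$ and positive coefficients, the integer problem over $\mathbb Z^{10}_+$ has an FPTAS but no exact algorithm (Theorem 5).

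Integer programming is known to be undecidable with quadratic constraints [12], and with polynomial data in fixed dimension [5]. Likewise, $\exists\mathbb R$-hardness is known for broad families of curved constraints [17], in the tradition of Mnëv's universality theorem [19]. These results do not apply to (1), where every constraint is linear and every ratio is both quasiconvex and quasiconcave. To our knowledge, no hardness for a class beyond NP was known for (1) or its integer version.

Section 2 treats problems with few ratios. Section 3 rewrites polynomial systems as LFMP problems. Section 4 is devoted to the integer problem. Section 5 discusses two integer variables, rational optimal solutions, and maximization.

## 2 Problems with few ratios

Assume that the optimal set $X^*$ of (1) is nonempty, and let $\gamma^*$ be the optimal value. The polynomial

$$N=(\Phi-\gamma^*)\prod_{i=1}^pD_i$$

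has degree at most $p$ and is nonnegative over $P$. Its zeros in $P$ form $X^*$. We aim at the following property.

(L) *For each face $F$ of $P$, the set $X^*\cap\operatorname{ri}F$ is covered by finitely many affine subspaces on which $N$ vanishes identically.*

If (L) holds, then $X^*$ is the union of the intersections of $P$ with these subspaces. It is thus a finite union of polyhedra, which need not be rational.

Degree three is settled by a known convexity property of cubic polynomials (see [2]).

**Observation 1** *Property (L) holds if $p\le3$.*

**Proof.** Two distinct points of $X^*\cap\operatorname{ri}F$ are both double roots of the restriction of $N$ to the line through them. Hence $N$ vanishes on this line, and $X^*\cap\operatorname{ri}F$ is convex. If nonempty, this set has interior points relative to its affine hull, so $N$ vanishes on the whole affine hull. □

For four ratios the degree is no longer enough. What distinguishes the sum from the product is that, for the sum, $N$ vanishes wherever two denominators do. We use this through some classical facts of complex projective geometry (see, e.g., [10]):

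- a general plane section of an irreducible surface of degree $e$ in $\mathbb P^3$ is an irreducible curve of degree $e$, and such a curve has at most $(e-1)(e-2)/2$ singular points;
- an irreducible nonplanar curve in $\mathbb P^3$ has degree at least three, with equality only for the twisted cubic;
- the chords of a twisted cubic fill a dense subset of $\mathbb P^3$.

The first step of the next proof is also classical.

**Lemma 1** *An irreducible quartic surface $\{N=0\}\subset\mathbb P^3$ which is singular along a twisted cubic $\Gamma$ cannot contain the six edge lines of a tetrahedron.*

**Proof.** Suppose that it does. Choose coordinates such that $\Gamma$ is parametrized by $\nu(s)=(1,s,s^2,s^3)$ and the point $s=\infty$ is not a vertex of the tetrahedron. Then $\Gamma$ is the common zero set of the components of

$$q(z)=(z_0z_2-z_1^2,\ z_0z_3-z_1z_2,\ z_1z_3-z_2^2).$$

Since $N$ is singular at $\nu(s)$ and $\nu(t)$, we have

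$$N(\lambda\nu(s)+\mu\nu(t))=\lambda^2\mu^2B(s,t),$$

where $B$ is symmetric and has degree at most six in each variable. Taking $\lambda=1$, $\mu=-1$ shows that $(s-t)^4$ divides $B$. The quotient is symmetric and has degree at most two in each variable, so it equals $Q(1,s+t,st)$ for some quadratic form $Q$. On the other hand,

$$q(\lambda\nu(s)+\mu\nu(t))=\lambda\mu(s-t)^2\,(1,s+t,st).$$

Thus $N=Q\circ q$ on all chords, and hence everywhere. Since $N$ is irreducible, $Q$ is nondegenerate.

Let $v$ be a vertex of the tetrahedron. Three noncoplanar lines of the surface meet at $v$, so $\nabla N(v)=0$. Suppose that $v\notin\Gamma$. Then $q(v)\ne0$, and so $\beta=\nabla Q(q(v))\neq0$. By the chain rule the nonzero quadric $\beta\cdot q$ is singular at $v$. It is therefore a cone with vertex $v$ containing $\Gamma$, and the projection of $\Gamma$ from $v$ lies on a conic. But the degree of this projection divides three, and it is not one because $\Gamma$ is nonplanar. This is impossible.

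The four vertices are thus $\nu(s_1),\dots,\nu(s_4)$, with distinct $s_i$. Since $N$ vanishes on the edges, the polynomial $Q(1,s_1+t,s_1t)$ has the three roots $t=s_2,s_3,s_4$. Its degree is at most two, so it is zero. Then $Q$ vanishes on a projective line, contradicting nondegeneracy. □

**Lemma 2** *Let $C_i,D_i$, $i=1,\dots,4$, be linear forms on a finite-dimensional real space $V$, and let*

$$N=\sum_{i=1}^4C_i\prod_{j\ne i}D_j .$$

*Let $U\subseteq V$ be an open set on which $N\ge0$ and all the $D_i$ are positive. If $\varphi$ is a real analytic map from an open cube into $U$ and $N\circ\varphi\equiv0$, then $N$ vanishes on the linear span of the image of $\varphi$.*

**Proof.** Replace $V$ by this span and $U$ by its intersection with it. Suppose that $N\not\equiv0$. By analyticity, restricting $\varphi$ to a smaller open cube does not change the span.

*Reduction to dimension at most four.* Let $K$ be the common kernel of the $D_i$. The function $N$ is affine on each coset of $K$. Since $N\ge0$ on $U$, it follows that

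$$z\in U,\ N(z)=0\quad\Longrightarrow\quad N\equiv0\ \text{ on } z+K. \tag{2}$$

Fix a point $z^0=\varphi(\tau^0)$, which is not in $K$. Choose a complement $W$ of $K$ containing $z^0$, and let $\pi$ be the projection onto $W$ along $K$. For $\tau$ near $\tau^0$, the points $\pi\varphi(\tau)$ lie in $U\cap W$, span $W$, and are zeros of $N$ by (2). Moreover, $N\not\equiv0$ on $W$, since otherwise (2) would make $N$ vanish on the open set $(U\cap W)+K$. We may thus pass to $W$ and $\pi\varphi$, and assume that $K=\{0\}$. Then $k=\dim V\le4$.

*Factorization of $N$.* Let $\Gamma\subseteq\mathbb P^{k-1}$ be the complex Zariski closure of the image of $\varphi$. It lies in no hyperplane. It is irreducible, because analytic functions on a cube form an integral domain. Each $\varphi(\tau)$ minimizes $N$ over the open set $U$, so both $N$ and $\nabla N$ vanish on $\Gamma$. In particular $\Gamma\ne\mathbb P^{k-1}$, which excludes $k\le2$.

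Write $N=hg$, where $h$ is irreducible over $\mathbb C$ and vanishes on $\Gamma$. Then $g\nabla h=0$ on $\Gamma$, so one of the following holds.

(i) The form $g$ vanishes on $\Gamma$. Since no nonzero linear form does, both $h$ and $g$ are irreducible quadrics.

(ii) The gradient $\nabla h$ vanishes on $\Gamma$.

*The case $k=3$.* Here $\Gamma$ is the whole curve $\{h=0\}$. Hence (ii) is impossible, and $N$ is a scalar multiple of $h^2$.

The four lines $\{D_i=0\}$ are distinct, since two proportional denominators would give a linear factor of $N$. They are not all concurrent, since $K=\{0\}$. Therefore one of them meets the other three in three distinct points: take any line if no three are concurrent, and the remaining line otherwise. These points are zeros of $N$. So the irreducible conic $\Gamma$ has three collinear points, which is impossible.

*The case $k=4$.* Now the $D_i$ are coordinates, and $N$ vanishes on the six edge lines of the coordinate tetrahedron.

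Suppose that (ii) holds, and let $e=\deg h$. Then $\Gamma$ is a curve, and a general plane section of $\{h=0\}$ has at least $\deg\Gamma$ singular points. Hence

$$3\le\deg\Gamma\le(e-1)(e-2)/2.$$

It follows that $e=4$ and that $\Gamma$ is a twisted cubic, contrary to Lemma 1.

Suppose that (i) holds. We claim that $g$ is proportional to the conjugate form $\bar h$. If not, since $\bar h$ divides $N$, we can scale $h$ and $g$ so that both are real, and they are not proportional. An irreducible quadric surface has at most one singular point, so $\nabla h\ne0$ at some $\varphi(\tau)$. Near this point the real zeros of $h$ form a smooth hypersurface, which is Zariski dense in $\{h=0\}$. Hence there is a point of $U$ where $h=0$, $g\ne0$ and $\nabla h\neq0$. There $N=0$ and $\nabla N\ne0$, contradicting $N\ge0$. This proves the claim.

Consequently $h$ vanishes at every real zero of $N$, and in particular on the six real edge lines. This forces all the coefficients of $h$ to be zero, a final contradiction. □

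**Theorem 1** *Let $\Lambda=\prod$ and $p\le3$, or let $\Lambda=\sum$ and $p\le4$. Then, in any dimension, the optimal set of (1) is a finite union of polyhedra.*

**Proof.** By Observation 1, only sums of four ratios remain. Absorb $\gamma^*$ into the first numerator, and homogenize all the affine functions. For a face $F$, let

$$U=\{\lambda(x,1):\lambda>0,\ x\in\operatorname{ri}F\},$$

which is open in its span $V$. The set $X^*\cap\operatorname{ri}F$ is semialgebraic. It is therefore a finite union of points and analytic images of open cubes [3, Proposition 2.9.10]. By Lemma 2, $N$ vanishes on the affine hull of each of these pieces. This is property (L). □

## 3 A reformulation of polynomial systems

We first show that Theorem 1 is sharp. For $u,v\ge0$ define

$$g_\Pi(u,v)=\frac{2+u}{1+u}\cdot\frac{2+u}{3+u}\cdot\frac{3+4u+v}{2+3u+v}\cdot\frac{3+4u+v}{6+5u+v},$$

$$g_\Sigma(u,v)=\frac{2+u}{1+u}+\frac{2+u}{3+u}+\frac{4+4u+v}{2+3u+v}+\frac{4+4u+v}{6+5u+v}+\frac{8+16u+4v}{3+4u+v},$$

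and let $\Delta=(1+u)(3+u)(2+3u+v)(6+5u+v)$.

**Observation 2** *For all $u,v\ge0$,*

$$g_\Pi=1+\frac{(v-u^2)^2}{\Delta},\qquad g_\Sigma=8+\frac{2(5+4u+v)}{3+4u+v}\cdot\frac{(v-u^2)^2}{\Delta}. \tag{3}$$

*In particular, over $[0,1]^2$ the optimal set of both functions is the arc $v=u^2$.*

**Proof.** Put $\alpha=1/(2+u)$ and $\beta=(2+u)/(4+4u+v)$, and let

$$\rho=\frac{(\alpha-\beta)^2}{(1-\alpha^2)(1-\beta^2)}=\frac{(v-u^2)^2}{\Delta}.$$

Then

$$g_\Pi=\frac{(1-\alpha\beta)^2}{(1-\alpha^2)(1-\beta^2)}=1+\rho,$$

$$g_\Sigma-8=\frac2{1-\alpha^2}+\frac2{1-\beta^2}-\frac4{1-\alpha\beta}=2\,\frac{1+\alpha\beta}{1-\alpha\beta}\,\rho.$$

Substituting $\alpha\beta=1/(4+4u+v)$ gives (3). □

The two identities in $\alpha$ and $\beta$ are elementary and well known. They are useful here because $\alpha$, $\beta$ and $\alpha\beta$ are all linear ratios. Curves of critical points of products of powers of linear forms are studied in the theory of hyperplane arrangements [4]. In that language, the six lines appearing in $g_\Pi$ form the braid arrangement.

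We now combine (3) with the standard reduction of multiplication to squaring. Let

$$S=\{z\in\mathbb R^k_+: G_j(z)\ge0,\ j=1,\dots,r\},\qquad G_j\in\mathbb Z[z].$$

An equation is represented by two inequalities.

**Theorem 2** *For either choice of $\Lambda$ one can construct an objective function $\Phi$ in $n\geq k$ variables, an integer $\gamma$, and a polynomial map $\sigma$ with integer coefficients, such that $\Phi\ge\gamma$ over $\mathbb R^n_+$ and*

$$\{x\in\mathbb R_+^n:\Phi(x)=\gamma\}=\{(z,\sigma(z)):z\in S\}. \tag{4}$$

*All the $C_i,D_i$ have nonnegative integer coefficients and positive constant terms. If the degrees of the $G_j$ are bounded, the construction takes polynomial time.*

**Proof.** Build each monomial of the $G_j$ one multiplication at a time. For a product of two existing variables $y,y'$, introduce variables $s,s',w$ and the equations

$$y^2=s,\qquad (y')^2=s',\qquad (y+y')^2=s+s'+2w.$$

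They force $w=yy'$. Each $G_j$ now takes the form $G_j^+-G_j^-$, where $G_j^\pm$ are affine functions of the variables with nonnegative integer coefficients. Introduce variables $e_j,h_j$ and the equations

$$(G_j^+)^2=h_j,\qquad (G_j^-+e_j)^2=h_j.$$

In nonnegative variables they force $e_j=G_j(z)$. Hence $z\ge0$ extends to a nonnegative solution exactly when $z\in S$. The extension is unique, and it is given by integer polynomials $\sigma(z)$.

Every equation has the form $L_l^2=M_l$, $l=1,\dots,q$, where $L_l,M_l$ are affine with nonnegative integer coefficients. Set

$$\Phi=\sum_{l=1}^qg_\Sigma(L_l,M_l),\quad\gamma=8q,\qquad\text{or}\qquad\Phi=\prod_{l=1}^qg_\Pi(L_l,M_l),\quad\gamma=1.$$

By (3), $\Phi\ge\gamma$, with equality exactly when all the equations hold. □

If $S$ is nonempty, (4) is the optimal set. If $S$ lies in a known box, we can compute an integer $B$ such that (4) lies in $[0,B]^n$. The substitution $x=Bx'$ then lets us take the unit cube as the feasible region.

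**Theorem 3** *When $p$ is part of the input, the threshold problem for (1) is $\exists\mathbb R$-complete for both sums and products. This remains true if $P=[0,1]^n$ and all the coefficients of the ratios are nonnegative integers bounded by an absolute constant.*

**Proof.** Membership follows from the system $x\in P$, $C_i(x)=t_iD_i(x)$, $\Lambda_it_i\le\gamma$.

It is $\exists\mathbb R$-complete to decide whether a system of equations of the types $z_i=1$, $z_i+z_j=z_l$ and $z_iz_j=1$ has a solution in $[1/2,2]^k$ [1]. Apply Theorem 2 to such a system together with the inequalities $2z_i-1\ge0$ and $2-z_i\ge0$. The coefficients of all the ratios are bounded by an absolute constant, and we can take $B=16$. The threshold $\gamma$ is reached if and only if the system is solvable. □

For fixed $p$ and bounded $P$ the threshold problem is in NP. Indeed, by Carathéodory's theorem, the values of the $2p$ affine functions at any feasible point are reproduced by a convex combination of $2p+1$ vertices. Once these vertices are guessed, there remains a polynomial system of fixed degree in a fixed number of variables, which is decidable in polynomial time [21].

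The construction also shows, without any complexity assumption, that extremely high accuracy may be needed. Apply (3) over the unit cube to the inconsistent equations

$$(2x_0)^2=1,\qquad x_{j-1}^2=x_j\quad(j=1,\dots,q),\qquad 0^2=x_q .$$

The point $x_j=2^{-2^j}$ violates only the last one. So, with $O(q)$ ratios and bounded coefficients, the optimal value exceeds the integer $\gamma$ by a positive amount not larger than $2^{-2^{q+1}}$.

## 4 The complexity of the integer problem

We call an objective function *positive* if every coefficient of every $C_i$ and $D_i$ is a positive integer. For such functions the algorithm of [9] carries over to integer variables in fixed dimension. A similar combination of geometric grids and integer linear programming is used in [11].

**Observation 3** *For fixed $n$ and $p$, the integer problem with a positive objective function admits an FPTAS.*

**Proof.** Let $\theta$ be the largest coefficient, so that every ratio lies in $[1/\theta,\theta]$ over $\mathbb R^n_+$. For $0<\varepsilon\le1$ put $\delta=1+\varepsilon/(2p)$. Consider all vectors $(\gamma_1,\dots,\gamma_p)$ with entries of the form $\delta^j/\theta$, $0\le j\le\lceil\log_\delta\theta^2\rceil$. There are polynomially many of them.

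For each vector, use Lenstra's algorithm [14] to look for $x\in P\cap\mathbb Z^n$ with $C_i(x)\le\gamma_iD_i(x)$ for all $i$. Return the best point found. Rounding up the ratios of any feasible $x^*$ gives a solvable system. Hence the returned value is at most $\delta^p\Phi(x^*)\le(1+\varepsilon)\Phi(x^*)$. □

The correspondence (4) preserves integer points, so Theorem 2 already encodes Diophantine equations. However, it needs many auxiliary variables, and the minimum need not be attained. We avoid both drawbacks by a different construction, which reproduces the sign of a polynomial with a single extra variable.

**Lemma 3** *Let $G\in\mathbb Z[z_1,\dots,z_k]$ have $r\geq1$ monomials and degree at most $d$, where $d\ge2$, and let $G(0)=0$. For either choice of $\Lambda$ one can construct a positive objective function $\Phi(z_0,z)$ with at most $r2^d$ ratios and the following property. Put*

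$$E=\begin{cases}\Phi-\Phi(0)&\text{if }\Lambda=\sum,\\ \log\Phi-\log\Phi(0)&\text{if }\Lambda=\prod.\end{cases}$$

*Then there is a function $\omega$ such that, over $\mathbb R^{k+1}_+$:*

*(a) $0<\omega\le d!\,(1+z_0+\dots+z_k)^{-2}$;*

*(b) $E\ge\omega\,G(z)$;*

*(c) for each fixed $z$, $E/\omega\to G(z)$ as $z_0\to\infty$.*

**Proof.** Write

$$G=\sum_{j=1}^r\eta_j\,y_{j1}\cdots y_{jd},$$

where $\eta_j=\pm1$ and each $y_{jl}$ is a positive integer or a positive integer multiple of a variable. Define

$$Y_j=\sum_{l=1}^dy_{jl},\qquad T=1+z_0+\dots+z_k+\sum_{j=1}^rY_j,\qquad T_j=\begin{cases}T-Y_j&\text{if }\eta_j=1,\\T&\text{if }\eta_j=-1.\end{cases}$$

For $I\subseteq\{1,\dots,d\}$, all the coefficients of the affine function $A_{jI}=T_j+\sum_{l\in I}y_{jl}$ are positive integers. Let

$$\psi(s)=\begin{cases}(-1)^d/s&\text{if }\Lambda=\sum,\\(-1)^{d-1}\log s&\text{if }\Lambda=\prod.\end{cases}$$

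Its $d$-th derivative is $d!\,s^{-d-1}$ or $(d-1)!\,s^{-d}$, respectively. In both cases it is positive and decreasing. Applying the fundamental theorem of calculus $d$ times gives

$$\begin{aligned}\tilde E&:=\sum_{j=1}^r\eta_j\sum_I(-1)^{d-|I|}\psi(A_{jI})\\&\phantom{:}=\sum_{j=1}^r\eta_j\,y_{j1}\cdots y_{jd}\int_{[0,1]^d}\psi^{(d)}\Big(T_j+\sum_{l=1}^d\tau_ly_{jl}\Big)\,d\tau .\end{aligned} \tag{5}$$

Since $G$ has no constant term, $\tilde E(0)=0$.

If $\Lambda=\sum$, then $\tilde E$ is a sum of $r2^d$ terms $\pm1/A_{jI}$. We take $\Phi=\sum_{j,I}(2A_{jI}\pm1)/A_{jI}$, with the same signs. If $\Lambda=\prod$, then $\tilde E$ is a sum of terms $\pm\log A_{jI}$, half of them with each sign. We take $\Phi=\exp\tilde E$, which is a product of $r2^{d-1}$ ratios. In both cases $\Phi$ is positive and $E=\tilde E$.

Let $\omega=\psi^{(d)}(T)$, which satisfies (a). If $\eta_j=1$, the argument of $\psi^{(d)}$ in (5) lies in $[T-Y_j,T]$, so the integral is at least $\omega$. If $\eta_j=-1$, it lies in $[T,T+Y_j]$, so the integral is at most $\omega$. This proves (b). For fixed $z$ the $Y_j$ are constant, so each integral divided by $\omega$ tends to one as $z_0\to\infty$. This proves (c). □

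Next we need Matiyasevich's theorem on nine unknowns, whose proof is given in [13].

**Theorem 4** *There is a polynomial $H\in\mathbb Z[a,z_1,\dots,z_9]$ such that no algorithm decides, for a given $a\in\mathbb Z_+$, whether $H(a,z)=0$ has a solution $z\in\mathbb Z_+^9$.*

**Theorem 5** *There is a constant $p_0$ such that the following holds for every fixed $p\ge p_0$ and for both sums and products. There is a computable sequence of problems*

$$\min\{\Phi(x):x\in\mathbb Z_+^{10}\},$$

*each with a positive objective function with $p$ ratios, such that:*

1. *every problem has an optimal solution;*
2. *the problems admit an FPTAS;*
3. *no algorithm decides, for a given problem of the sequence, whether the origin is optimal.*

**Proof.** The values $a$ with $H(a,0)=0$ can be recognized and discarded without affecting Theorem 4. For each remaining $a$, apply Lemma 3 to

$$G(z)=(z_1+\dots+z_9)\,\big(2H(a,z)^2-1\big).$$

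The degree and the number of monomials of $G$ are bounded independently of $a$. So the number of ratios is at most a constant $p_0$, and we make it equal to $p$ by appending copies of $T/T$. Statement 2 follows from Observation 3.

If $H(a,\cdot)$ has no zero in $\mathbb Z^9_+$, then $G\ge0$ there. By (b), $E\ge0$ over $\mathbb Z^{10}_+$, and the origin is optimal.

If $H(a,z)=0$ for some $z\in\mathbb Z_+^9$, then $z\ne0$ and $G(z)<0$. By (c), $E(z_0,z)=-\kappa<0$ for some large integer $z_0$, so the origin is not optimal. Together with Theorem 4, the two cases prove statement 3.

It remains to show that the minimum is attained in the second case. We always have $G\ge-(z_1+\dots+z_9)$ over $\mathbb Z^9_+$, so (a) and (b) give

$$E\ge-\frac{d!}{1+z_0+\dots+z_9}.$$

Hence only finitely many feasible points satisfy $E\le-\kappa$, and one of them is optimal. □

The optimal value of each of these problems is a rational number which can be approximated efficiently, but no algorithm returns it exactly. In particular, there is no computable bound on the size of a smallest optimal solution. Nor can one compute from the data an accuracy $\varepsilon$ at which the FPTAS is guaranteed to become exact.

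## 5 Some extensions

In this section we locate the onset of NP-hardness for two integer variables, draw a consequence for rational solutions of the continuous problem, and treat maximization.

### 5.1 Two integer variables

**Theorem 6** *Let $n=2$ and let $P$ be bounded. For both sums and products, the integer problem is solvable in polynomial time if $p\le3$, and it is NP-hard if $p=4$.*

**Proof.** Polynomials of degree at most three can be minimized in polynomial time over the integer points of a rational polygon [7, 8]. For $p\le3$, applying this to $(\Phi-\gamma)\prod_iD_i$ solves the threshold problem and yields a witness. The feasible values of $\Phi$ are rationals of polynomial size, so bisection finds an optimal solution.

For hardness we start, as in [5], from the following NP-complete problem [15]: given positive integers $a,m,c$, decide whether $u^2\equiv a\pmod m$ for some integer $u$ with $1\le u<c$. We may assume that $a\le m$ and $c\ge2$. Put $v=a+mw$. The question is whether $v=u^2$ at some integer point of the rectangle

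$$1\le u\le c-1,\qquad 0\le w\le c^2.$$

**Product.** By (3), this happens exactly when the minimum of $g_\Pi(u,a+mw)$ is one.

**Sum.** Theorem 1 rules out an exact analogue of (3) with four ratios, but an approximate one is enough. Let $R=a+mc^2$, so that $1\le u,v\le R$, and let $\delta=1/(2R^2)$. Consider

$$\begin{aligned}\Psi&=\frac{v}{2\delta^2(u-\delta)}+\frac{v}{2\delta^2(u+\delta)}-\frac{\delta^{-2}v+2}{u}+\frac uv\\&=\frac{(v-u^2)^2}{u^3v}+\frac{\delta^2v}{u^3(u^2-\delta^2)}.\end{aligned}$$

If $v=u^2$, then $\Psi\le2\delta^2=1/(2R^4)$. At every other integer point of the rectangle, $\Psi\ge1/R^4$. Adding $4R^5+3$ to the third term makes its numerator positive, and rescaling within each ratio makes the data integer. □

### 5.2 Rational optimal solutions

**Observation 4** *For both sums and products, deciding whether an integer polynomial has a rational zero reduces to deciding whether a problem (1) over the unit cube, with $n$ and $p$ unrestricted, has a rational optimal solution.*

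**Proof.** Let $G\in\mathbb Z[z_1,\dots,z_k]$ have degree $d\ge1$, and let $\hat G(t,y)=t^dG(y/t)$ be its homogenization. Define

$$S=\{(y^+,y^-,t,w)\in[0,1]^{2k+2}:\ \hat G(t,y^+-y^-)=0,\ \ 0\le2w^2-1\le t\}.$$

This set contains $(0,0,0,1/\sqrt2)$, so it is nonempty.

At a rational point of $S$ we have $2w^2\ne1$. Hence $t>0$, and $(y^+-y^-)/t$ is a rational zero of $G$. Conversely, let $z$ be a rational zero of $G$. Choose a small rational $t>0$, let $y^\pm$ be the positive and negative parts of $tz$, and take a rational $w$ slightly larger than $1/\sqrt2$. This gives a rational point of $S$.

Theorem 2 and the rescaling which follows it give a problem over the unit cube whose rational optimal solutions correspond to the rational points of $S$. □

The recent preprint [20] states that no algorithm decides whether an integer polynomial, in a variable number of unknowns, has a rational zero. Granting that result, the existence of a rational optimal solution of the continuous problem (1) is undecidable, even over the unit cube. Nothing else in this paper depends on [20].

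### 5.3 The maximization problem

The proof of Theorem 1 does not use the signs of the numerators, and it applies to maximization with $N$ replaced by $-N$. The same holds for the polynomial cases of Theorem 6. In Observation 3 it is enough to reverse the inequalities and round down.

The constructions also transfer. For the product, we invert every ratio. For the sum, we replace each $C_i/D_i$ by $(MD_i-C_i)/D_i$. In Sections 3 and 4 the value $M=5$ preserves the sign conditions on the coefficients, and in Section 5.1 an integer $M$ of polynomial size keeps the numerators positive. Both operations turn minimizers into maximizers.

## 6 Conclusions

We have determined how many linear ratios are needed to produce an optimal set which is not a finite union of polyhedra: four for a product and five for a sum. With arbitrarily many ratios, the continuous threshold problem is $\exists\mathbb R$-complete. With ten nonnegative integer variables, a large fixed number of ratios and positive coefficients, the approximation scheme of [9] still works, although no exact algorithm exists.

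We have not determined the least $p$ for which the integer threshold problem is undecidable. For $p\le2$ it amounts to one quadratic inequality with linear constraints, and so it is in NP [6]. The constant $p_0$ of Theorem 5 is inherited from a universal polynomial and is enormous. Narrowing this gap is a natural subject for further work.
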